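# Particle-based estimation of tangent filters: a time-uniform central limit theorem and the exact order of the tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsson and Westerborn Alenlöv proposed a linear-cost particle estimator of the filter derivative in a state-space model. They proved a central limit theorem at each fixed time and, under strong mixing, bounded the limiting variance uniformly in time. Under the same mixing assumptions we show that the normal approximation itself is uniform in time, at the optimal Berry–Esseen rate $N^{-1/2}$ in the number $N$ of particles. We then determine how far into the tails Gaussian behaviour extends. Let $M\ge2$ be the number of backward draws and put $\Lambda_N=M^{\log^*N}\log N$, where $\log^*$ is the iterated logarithm. Gaussian moderate deviations hold uniformly in time below the scale $N^{1/6}\Lambda_N^{1/3}$, and they fail above it in nondegenerate models. In such models, the worst-case probability over time of an error of size $\varepsilon\le1$ has an exponent of exact order $\min\{N\varepsilon^2,(N\varepsilon\Lambda_N)^{1/2}\}$.

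## 1 Introduction

A state-space model describes a Markov chain $\{X_t\}$ that is seen only through noisy observations $\{Y_t\}$. Recursive maximum likelihood learns the parameter $\theta$ of such a model in a single pass over the data, by following the gradient of the one-step predictive log-likelihood. That gradient is computed from the *predictor* $\pi_t$, the law of $X_t$ given the earlier observations, and from its derivative in $\theta$, the *tangent filter* $\eta_t$. In general both must be approximated, usually by particle methods.

In online use the number $N$ of particles is fixed while $t$ grows without bound. A limit theorem in which $t$ is fixed and $N\to\infty$ does not describe this regime, even if the limiting variance is bounded in $t$. This paper studies the distribution of the error uniformly in $t$.

### 1.1 Previous work

The estimator of Poyiadjis, Doucet and Singh [14] costs $O(N^2)$ per step. Under strong mixing, Del Moral, Doucet and Singh [5] proved time-uniform $L^p$ bounds for it, and a central limit theorem (CLT) with bounded variance. Tadić and Doucet [15] showed that its bias is $O(1/N)$ uniformly in time.

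Olsson and Westerborn Alenlöv [13] reduced the expected cost to $O(N)$ by means of the particle-based, rapid incremental smoother (PaRIS) of [12], which uses $M$ backward draws per particle. Their main theorem is a CLT at fixed $t$, whose variance is bounded in $t$ under strong mixing when $M\ge2$. They also bound the probability of an error $\varepsilon\le1$ by $c_t\exp(-\tilde c_tN\varepsilon^2)$, with constants that depend on $t$.

Dau and Chopin [3] later obtained finite-sample mean square bounds for marginal and additive smoothing with the PaRIS. Their bound for additive functionals grows with the horizon. Cardoso, Moulines and Olsson [1] proved exponential inequalities for a conditional PaRIS, again with horizon-dependent constants. For backward smoothers based on the full backward weights, time-uniform deviation bounds on marginals are given in [9], and bounds for additive functionals in [11]. For the particle filter itself, a Berry–Esseen theorem is proved in [7] and moderate deviation principles in [6, 10]. We know of no earlier normal approximation or exponential bound for the estimator of [13] that is uniform in time.

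### 1.2 Our contribution

We keep the algorithm of [13], and the assumptions of its stability theorem, unchanged. For every fixed $M\ge2$ we prove the following.

* The CLT holds uniformly in time, with Kolmogorov error $O(N^{-1/2})$. Also uniformly in time, the bias is $O(1/N)$ and all $L^p$ errors are $O(N^{-1/2})$ (Theorem 1).
* The $\sqrt N$-scaled error has Gaussian moderate deviations, uniformly in time, at all scales $o(N^{1/6}\Lambda_N^{1/3})$ (Theorem 2).
* A time-uniform concentration inequality holds with exponent $\min\{N\varepsilon^2,(N\varepsilon\Lambda_N)^{1/2}\}$ (Theorem 3).
* Under a nondegeneracy condition, this scale and this exponent are exact up to constant factors (Theorem 4). In particular, the constants $c_t,\tilde c_t$ above cannot be chosen independently of $t$.

The expansion in local sampling errors follows the method of [4, 5]. The view of the PaRIS as a product of sparse random matrices, and the idea of proving that this product forgets in mean square, are taken from [3]. The main new tools are the exponential estimates for such products in Propositions 8 and 9, and the construction that shows them to be sharp.

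### 1.3 Outline

Section 2 fixes the model and the algorithm, and Section 3 states the results. Section 4 applies them to the score increments, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 General state-space models

The hidden chain takes values in a measurable space $(\mathsf X,\mathcal X)$. Its initial law $\pi_0$ does not depend on $\theta$, and its transition kernel $\mathbf Q$ has a density $q$ with respect to a reference measure. The observations are fixed, and $g_t(x)$ is the likelihood of the $t$-th observation when $X_t=x$. We fix $\theta$ and omit it from the notation. The predictors satisfy
$$
\pi_{t+1}=\pi_t\mathbf L_t,\qquad \mathbf L_t(x,dx')=\frac{g_t(x)\,\mathbf Q(x,dx')}{\pi_tg_t}.
$$
Put $\ell_t(x,x')=g_t(x)q(x,x')/\pi_t\{g_t\,q(\cdot,x')\}$. Then
$$
\mathbf L_t(x,dx')=\ell_t(x,x')\,\pi_{t+1}(dx'),\qquad \overleftarrow{\mathbf Q}_t(x',dx):=\ell_t(x,x')\,\pi_t(dx),\tag{2.1}
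$$
and $\overleftarrow{\mathbf Q}_t$ is the backward kernel. Applied to a function of $(x,x')$, the kernel $\mathbf L_t$ integrates out $x'$ and $\overleftarrow{\mathbf Q}_t$ integrates out $x$.

Let $\phi_t$ be the law of $X_{0:t}$ given the observations before time $t$. Under $\phi_t$, the state $X_t$ has law $\pi_t$, and the earlier states are generated by $\overleftarrow{\mathbf Q}_{t-1},\dots,\overleftarrow{\mathbf Q}_0$.

### 2.2 Tangent filters

Let $\partial$ denote the derivative in one coordinate of $\theta$. The complete data score is
$$
h_t(x_{0:t})=\sum_{s<t}\tilde h_s(x_s,x_{s+1}),\qquad \tilde h_s(x,x')=\partial\log g_s(x)+\partial\log q(x,x').
$$
Define $T_0=0$ and
$$
T_{s+1}(x')=\int\{T_s(x)+\tilde h_s(x,x')\}\,\overleftarrow{\mathbf Q}_s(x',dx),
$$
and put $T_t^\circ=T_t-\pi_tT_t$. The tangent filter $\eta_tf=\partial\pi_tf$ is given by
$$
\eta_tf=\pi_t(T_t^\circ f);\tag{2.2}
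$$
see [5, 13]. We take (2.2) as the definition of $\eta_t$, so the $\tilde h_s$ may be arbitrary bounded measurable functions.

### 2.3 The bootstrap particle filter and the PaRIS

Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\pi_0$ and set $\tau_0^i=0$. To pass from time $s$ to time $s+1$, do the following independently for each $i$.

1. Draw $\xi_{s+1}^i$ from the mixture proportional to $\sum_kg_s(\xi_s^k)\mathbf Q(\xi_s^k,\cdot)$.
2. Draw $J_{s+1}^{i,1},\dots,J_{s+1}^{i,M}$ independently from the probability vector $B_s(i,\cdot)$, where $B_s(i,k)\propto g_s(\xi_s^k)q(\xi_s^k,\xi_{s+1}^i)$.
3. With $A_s(i,k)=M^{-1}\#\{j:J_{s+1}^{i,j}=k\}$, set
$$
\tau_{s+1}^i=\sum_kA_s(i,k)\{\tau_s^k+\tilde h_s(\xi_s^k,\xi_{s+1}^i)\}.\tag{2.3}
$$

The number $M$ is called $\tilde N$ in [13]. We write $\pi_s^N$ for the empirical measure of the particles at time $s$. A bar denotes an average over $i$.

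## 3 Tangent filter estimation: main results

### 3.1 The estimator and its asymptotic variance

Fix measurable test functions $f_t$ with $\operatorname{osc}f_t:=\sup f_t-\inf f_t\le1$. The estimator of [13] and its error are
$$
\eta_t^Nf_t=\frac1N\sum_{i=1}^N(\tau_t^i-\bar\tau_t)f_t(\xi_t^i),\qquad \mathcal E_t^N=\eta_t^Nf_t-\eta_tf_t.
$$

We use a recursive expression for the asymptotic variance. Put
$$
D_s(x,x')=T_s(x)+\tilde h_s(x,x')-T_{s+1}(x'),\qquad \mathbf K_s(x,dx')=D_s(x,x')\,\mathbf L_s(x,dx'),
$$
$$
\Gamma_0=0,\qquad \Gamma_{s+1}(x')=\frac1M\int\{\Gamma_s(x)+D_s(x,x')^2\}\,\overleftarrow{\mathbf Q}_s(x',dx).
$$
For a given $t$, let $a_t=f_t-\pi_tf_t$ and $b_t=T_t^\circ a_t-\eta_tf_t$. For $s<t$, let
$$
a_s=\mathbf L_sa_{s+1},\qquad b_s=\mathbf L_sb_{s+1}+\mathbf K_sa_{s+1}.\tag{3.1}
$$
Finally, set
$$
\sigma_{s,t}^2=\pi_s(\Gamma_sa_s^2+b_s^2),\qquad \sigma_t^2=\sum_{s=0}^t\sigma_{s,t}^2.
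$$
Theorem 1 identifies $\sigma_t^2$ as the variance of the Gaussian limit at fixed $t$. The terms containing $\Gamma_s$ are the cost of backward sampling. The term $s=0$ accounts for the initial sample, as in [5, Theorem 3.2].

### 3.2 Theoretical results

The following conditions are those of the stability theorem in [13, Section 3.2].

**Assumption 1.** We have $M\ge2$, and there are constants $\rho>1$, $0<g_-\le g_+<\infty$ and $H<\infty$ such that for all $s$,
$$
\rho^{-1}\le q\le\rho,\qquad g_-\le g_s\le g_+,\qquad \operatorname{osc}\tilde h_s\le H.
$$

The letters $c,C$ denote positive constants that depend only on $\rho$, $g_+/g_-$, $H$ and $M$, and that may change from line to line. In particular, they do not depend on $t$, $N$, the observations or the test functions. A constant $C_p$ may also depend on $p$. Primed constants may also depend on the further hypotheses of the statement in which they occur. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ and $\Phi$ for the standard normal distribution function.

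#### 3.2.1 Results on convergence

**Theorem 1.** Let Assumption 1 hold.

(i) For all $t\ge0$, $N\ge1$ and $p\ge2$, we have $\sigma_t\le C$ and
$$
|\mathbb E\,\mathcal E_t^N|\le\frac CN,\qquad \big|N\,\mathbb E(\mathcal E_t^N)^2-\sigma_t^2\big|\le\frac C{\sqrt N},\qquad \|\mathcal E_t^N\|_p\le\frac{C_p}{\sqrt N}.
$$

(ii) For each $\sigma_->0$ there is $C'$ such that, for all $N\ge1$ and all $t$ with $\sigma_t\ge\sigma_-$,
$$
\sup_{z\in\mathbb R}\Big|\mathbb P\big(\sqrt N\,\mathcal E_t^N\le\sigma_tz\big)-\Phi(z)\Big|\le\frac{C'}{\sqrt N}.
$$

The rate in (ii) cannot be improved. Take $\mathsf X=\{0,1\}$, $q(x,1)=\theta=1/3$ and $f_t(x)=x$, with $g_s$ free of $\theta$. Then $\sigma_1>0$ and $\eta_1^Nf_1=\hat p(1-\hat p)/\{\theta(1-\theta)\}$, where $N\hat p$ is binomial. So the error has an atom of mass at least $c/\sqrt N$.

We turn to the tails. Let $\log^*N$ be the number of times the natural logarithm must be applied to $N$ to reach a value at most $1$. For $N\ge3$ put
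$$
\Lambda_N=M^{\log^*N}\log N,\qquad z_N^*=N^{1/6}\Lambda_N^{1/3}.
$$
The variance suggested by the tail at level $z$ is
$$
\sigma_t^2(N,z)=\frac{z^2}{-2\log\mathbb P(\sqrt N\,|\mathcal E_t^N|\ge z)}\in[0,\infty].
$$

**Theorem 2.** Let Assumption 1 hold. If $z_N\to\infty$ and $z_N/z_N^*\to0$, then
$$
\lim_{N\to\infty}\ \sup_{t\ge0}\big|\sigma_t^2(N,z_N)-\sigma_t^2\big|=0.
$$

#### 3.2.2 Results on stochastic stability

Define
$$
r_N(\varepsilon)=\min\big\{N\varepsilon^2,\ (N\varepsilon\Lambda_N)^{1/2}\big\}.
$$
The two expressions coincide when $\sqrt N\varepsilon=z_N^*$.

**Theorem 3.** Let Assumption 1 hold. For all $N\ge3$ and $0<\varepsilon\le1$,
$$
\sup_{t\ge0}\mathbb P(|\mathcal E_t^N|\ge\varepsilon)\le C\exp\{-c\,r_N(\varepsilon)\}.
$$

A lower bound requires some nondegeneracy, since the error vanishes when $f_t$ is constant or all the $\tilde h_s$ are constant. We ask that the test functions vary and that the conditional variance of the complete data score grows linearly.

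**Assumption 2.** There are $c_0>0$ and $t_0$ such that $\operatorname{Var}_{\pi_t}(f_t)\ge c_0$ and $\operatorname{Var}_{\phi_t}(h_t)\ge c_0t$ for all $t\ge t_0$.

The two-state example above satisfies this assumption.

**Theorem 4.** Let Assumptions 1 and 2 hold. There is $C'$ such that, for all sufficiently large $N$ and all $N^{-1/2}\le\varepsilon\le1$,
$$
\sup_{t\ge0}\mathbb P(|\mathcal E_t^N|\ge\varepsilon)\ge\exp\{-C'r_N(\varepsilon)\}.
$$
Consequently, $\sup_t\sigma_t^2(N,z)\ge(z/z_N^*)^{3/2}/(2C')$ for $1\le z\le\sqrt N$. The conclusion of Theorem 2 therefore fails whenever $z_N\le\sqrt N$ and $z_N/z_N^*$ exceeds a sufficiently large constant.

For fixed $\varepsilon\in(0,1]$, Theorems 3 and 4 give
$$
-\log\sup_{t\ge0}\mathbb P(|\mathcal E_t^N|\ge\varepsilon)\asymp\sqrt{N\,M^{\log^*N}\log N}\qquad(N\to\infty),
$$
whereas at any fixed time the exponent is at least of order $N$.

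The proof shows where this rate comes from. If all $M$ draws of a particle select the same parent, no averaging takes place in (2.3). A line of such particles survives for $m$ steps at a cost of order $m\log N$ in the exponent, and its statistic can then be off by order $m$. Giving one particle $w$ times its fair weight in the final estimate has a cost of order $wM^{\log^*N}$. The resulting error is of order $mw/N$, and balancing the two costs gives $(N\varepsilon\Lambda_N)^{1/2}$.

## 4 Application to score estimation

The derivative of the one-step predictive log-likelihood and its particle estimate are
$$
S_t=\frac{\pi_t(\partial g_t)+\eta_tg_t}{\pi_tg_t},\qquad S_t^N=\frac{\pi_t^N(\partial g_t)+\eta_t^Ng_t}{\pi_t^Ng_t}.
$$
These are the increments of recursive maximum likelihood, evaluated at a fixed parameter.

**Corollary 5.** Let Assumption 1 hold, and suppose that $|\partial\log g_t|\le H$ for all $t$. For all $N\ge3$, all integers $T\ge1$ and all $0<\varepsilon\le1$,
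$$
\mathbb P\Big(\max_{t<T}|S_t^N-S_t|\ge\varepsilon\Big)\le CT\exp\{-c\,r_N(\varepsilon)\}.
$$

Thus, with high probability, every increment is accurate to within $\varepsilon$ over horizons as long as $\exp\{c\,r_N(\varepsilon)/2\}$.

## 5 Conclusion

With as few as two backward draws, the error of the PaRIS-based tangent filter is approximately Gaussian uniformly in time, at the same rate as an average of independent variables. The Gaussian tail exponent persists up to the scale $z_N^*$. Beyond that scale, the worst-case tail has the order produced by rare lines of descent that escape averaging.

We have retained the strong mixing assumption, which the fixed-time CLT of [13] does not need, and our constants depend on $M$. We have not determined the sharp constant in the exponent at or above the scale $z_N^*$, and we have not treated parameters that are updated during the run.

## Appendix A: Proofs

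Adding constants to the $\tilde h_s$ changes neither $\mathcal E_t^N$ nor $\sigma_t$, so we assume $|\tilde h_s|\le H$. Put
$$
\kappa=\rho^2g_+/g_-,\qquad \varrho=1-1/\kappa,\qquad \alpha=\sqrt\varrho.
$$
Then $\kappa^{-1}\le\ell_s\le\kappa$ and $\kappa^{-1}\le NB_s(i,k)\le\kappa$.

**Forgetting.** Write $\mathbf L_{s,t}=\mathbf L_s\cdots\mathbf L_{t-1}$. By (2.1),
$$
\|\mathbf L_s\varphi\|_\infty\le\kappa\,\pi_{s+1}|\varphi|,\qquad \pi_s|\mathbf L_s\varphi|\le\pi_{s+1}|\varphi|.
$$
If $\pi_{s+1}\varphi=0$, we may replace $\ell_s$ by $\ell_s-\kappa^{-1}\ge0$, which improves the second bound by the factor $\varrho$. Hence
$$
\kappa^{-1}\le\mathbf L_{s,t}1\le\kappa,\qquad \|\mathbf L_{s,t}\varphi\|_\infty\le C\varrho^{t-s}\|\varphi\|_\infty\quad\text{if }\pi_t\varphi=0.\tag{A.1}
$$

The kernels $\overleftarrow{\mathbf Q}_s$ contract oscillations by the factor $\varrho$. So $\operatorname{osc}T_s$, $|D_s|$ and $\Gamma_s$ are at most $C$. Since $\overleftarrow{\mathbf Q}_sD_s=0$, we have $\pi_s\mathbf K_s=0$. Unrolling (3.1) gives $a_s=\mathbf L_{s,t}a_t$ and
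$$
b_s=\mathbf L_{s,t}b_t+\sum_{r=s}^{t-1}\mathbf L_{s,r}\mathbf K_ra_{r+1}.
$$
Therefore
$$
\pi_sa_s=\pi_sb_s=0,\qquad \|a_s\|_\infty+\|b_s\|_\infty+\sigma_{s,t}\le C\alpha^{t-s}.\tag{A.2}
$$

**Conditioning on the past.** Let $\mathcal F_s$ be generated by the particles and indices up to time $s$, and let $\mathcal F_{-1}$ be trivial. Given $\mathcal F_s$, the pairs $(\xi_{s+1}^i,\tau_{s+1}^i)$ are i.i.d., and
$$
\mathbb P(J_{s+1}^{i,j}=k,\ \xi_{s+1}^i\in dx'\mid\mathcal F_s)=\frac{\mathbf L_s(\xi_s^k,dx')}{NG_s},\qquad G_s=\pi_s^N\mathbf L_s1.\tag{A.3}
$$
In particular, the conditional law of $\xi_{s+1}^i$ lies between $\kappa^{-2}\pi_{s+1}$ and $\kappa^2\pi_{s+1}$.

For variables $X^i$ that are i.i.d. given a $\sigma$-field $\mathcal F$, and for $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$
\|\bar X-\mathbb E[X^1\mid\mathcal F]\|_p\le C\sqrt{p/N}\,\|X^1\|_p.\tag{A.4}
$$
We also use the standard bound [4]
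$$
\|\pi_t^N\varphi-\pi_t\varphi\|_p\le C\sqrt{p/N}\,\|\varphi\|_\infty.\tag{A.5}
$$
To check it, centre $\varphi$ and telescope the ratios $\pi_s^N\mathbf L_{s,t}\varphi/\pi_s^N\mathbf L_{s,t}1$. Replacing numerator and denominator by their conditional means given $\mathcal F_{s-1}$ yields the preceding ratio, or $0$ if $s=0$. By (A.1) and (A.4), the $s$-th increment has norm at most $C\varrho^{t-s}\sqrt{p/N}\|\varphi\|_\infty$.

**Conditioning on the particles.** Let $\mathcal G$ be generated by all the particles, and write $\mathbb P_{\mathcal G}$ and $\mathbb E_{\mathcal G}$ for conditioning on it. Under $\mathbb P_{\mathcal G}$ the indices are independent, and $A_s$ has mean $B_s$.

Define $\tilde\tau_s$ by (2.3) with $B_s$ in place of $A_s$. Since $B_s$ contracts oscillations by $\varrho$, we have $\operatorname{osc}\tilde\tau_s\le C$. Moreover,
$$
\tau_{s+1}-\tilde\tau_{s+1}=A_s(\tau_s-\tilde\tau_s)+d_s,\qquad d_s(i)=\sum_k(A_s-B_s)(i,k)\{\tilde\tau_s^k+\tilde h_s(\xi_s^k,\xi_{s+1}^i)\}.
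$$
Under $\mathbb P_{\mathcal G}$ the $d_s(i)$ are independent, centred and bounded by $C$. For a $\mathcal G$-measurable row vector $\nu_t$, define $\nu_s=\nu_{s+1}A_s$ for $s<t$. Then
$$
\nu_t(\tau_t-\tilde\tau_t)=\sum_{s<t}\nu_{s+1}d_s,\tag{A.6}
$$
and $\nu_{s+1}$ is independent of $(A_s,d_s)$ under $\mathbb P_{\mathcal G}$.

Finally, $\eta_t^Nf_t=\beta\tau_t$, where the row vector
$$
\beta(i)=\{f_t(\xi_t^i)-\pi_t^Nf_t\}/N
$$
has sum zero and satisfies $|\beta(i)|\le1/N$. We write $|\cdot|_p$ for the $\ell^p$ norm of a vector and $\delta_i$ for the $i$-th unit row vector.

### A.1 Proof of Theorem 1

Put
$$
v_s^i=\tau_s^i-T_s(\xi_s^i),\qquad u_s^i=v_s^i-\bar v_s,\qquad w_s^i=v_s^i-\bar v_{s-1},
$$
with $w_0^i=0$. Then $u_s^i=w_s^i-\bar w_s$ and
$$
w_{s+1}^i=\sum_kA_s(i,k)\{u_s^k+D_s(\xi_s^k,\xi_{s+1}^i)\}.\tag{A.7}
$$
Define
$$
Z_s^i=w_s^ia_s(\xi_s^i)+b_s(\xi_s^i),\qquad \Delta_s=\bar Z_s-\mathbb E[Z_s^1\mid\mathcal F_{s-1}],\qquad V_s=\operatorname{Var}(Z_s^1\mid\mathcal F_{s-1}),
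$$
and let $U_p=1+\max_{s\le t}\|u_s^1\|_p$. By exchangeability, (A.7) and the bound $B_s\le\kappa/N$,
$$
\|w_s^i\|_p\le CU_p,\qquad \|Z_s^i\|_p\le C\alpha^{t-s}U_p.\tag{A.8}
$$
We need two auxiliary results, which are proved after the theorem.

**Lemma 6.** There is $\gamma\le1-c$ such that, for all $N$ and all $\nu_t$ with sum zero,
$$
\mathbb E_{\mathcal G}|\nu_s|_2^2\le C\gamma^{t-s}|\nu_t|_2^2.
$$
Moreover, $\|\tau_t^i-\tau_t^k\|_p\le C_p$ for all $i,k,t$ and $p\ge2$, and hence $U_p\le C_p$.

**Proposition 7.** Let $R=\mathcal E_t^N-\sum_{s=0}^t\Delta_s$. For all $N\ge1$, $p\ge2$, $s\le t$ and bounded $\varphi$:

(a) $\|\mathbb E[w_s^1\varphi(\xi_s^1)\mid\mathcal F_{s-1}]\|_p+\|\mathbb E[\varphi(\xi_s^1)\mid\mathcal F_{s-1}]-\pi_s\varphi\|_p\le CU_{2p}\sqrt{p/N}\,\|\varphi\|_\infty$;

(b) $\|R\|_p\le CU_{4p}\,p/N$;

(c) $\|V_s-\sigma_{s,t}^2\|_p\le C\alpha^{2(t-s)}U_{4p}^2\sqrt{p/N}$.

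*Proof of Theorem 1.* The $\Delta_s$ are martingale differences with $N\mathbb E\Delta_s^2=\mathbb EV_s$. By (A.4), (A.8) and Lemma 6, $\|\Delta_s\|_p\le C_p\alpha^{t-s}/\sqrt N$. Part (i) now follows from (A.2) and Proposition 7(b), (c).

For (ii) we may assume $N\ge3$. Also $t\ge1$, since $\sigma_0=0$.

*Step 1: the last generation is nondegenerate.* By the Cauchy–Schwarz inequality,
$$
a_s^2\le\kappa\,\mathbf L_s(a_{s+1}^2),\qquad b_s^2\le2\kappa\,\mathbf L_s(b_{s+1}^2+D_s^2a_{s+1}^2).
$$
With (2.1) and the recursion for $\Gamma_s$, this gives $\sigma_{s,t}^2\le2\kappa M\sigma_{s+1,t}^2$. By (A.2), for every $k\ge1$,
$$
\sigma_t^2\le k(2\kappa M)^k\sigma_{t,t}^2+C\alpha^{2k}.
$$
Choosing $k$ so that the last term is at most $\sigma_-^2/2$, we obtain $\varsigma:=\sigma_{t,t}\ge c'$.

*Step 2: normal approximation of the last generation.* We use the following case of [2, Theorem 3.1]. Let $\mathcal U$ be a U-statistic of $N\ge3$ i.i.d. variables, with a centred symmetric kernel $k$ of order two. Put $k_1(x)=\mathbb Ek(x,X_2)$ and suppose $s_1^2=\mathbb Ek_1^2>0$. Then the Kolmogorov distance between $\sqrt N\mathcal U/(2s_1)$ and the standard normal law is at most an absolute constant times
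$$
N^{-1/2}\big\{(\mathbb Ek^2)^{1/2}/s_1+\mathbb E|k_1|^3/s_1^3\big\}.
$$

Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the estimator is $(N-1)/N$ times the U-statistic with kernel $\frac12(\tau_t^1-\tau_t^2)\{f_t(\xi_t^1)-f_t(\xi_t^2)\}$. After this kernel is centred, $2s_1$ is the conditional standard deviation of
$$
\{w_t^1+T_t^\circ(\xi_t^1)-m_1\}\{a_t(\xi_t^1)-m_2\},
$$
where $m_1=\mathbb E'[w_t^1+T_t^\circ(\xi_t^1)]$ and $m_2=\mathbb E'a_t(\xi_t^1)$. Up to an $\mathcal F_{t-1}$-measurable term, this product equals
$$
Z_t^1-m_1a_t(\xi_t^1)-m_2\{w_t^1+T_t^\circ(\xi_t^1)\}.
$$
Proposition 7(a) gives $\|m_1\|_4+\|m_2\|_4\le C/\sqrt N$. Put $W=2s_1(N-1)/N$. By Proposition 7(c) and Step 1,
$$
\|W-\varsigma\|_2\le C'/\sqrt N,\qquad \mathbb P(W<\varsigma/2)\le C'/N.
$$
On $\{W\ge\varsigma/2\}$, the quoted theorem gives, for all $z$,
$$
\Big|\mathbb P(\sqrt N\mathcal E_t^N\le z\mid\mathcal F_{t-1})-\Phi\Big(\frac{z-\sqrt N\,\mathbb E'\mathcal E_t^N}{W}\Big)\Big|\le\frac{C'(1+\mathbb E'|w_t^1|^3)}{\sqrt N}.
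$$
Now $\mathbb E'\mathcal E_t^N=\sum_{s<t}\Delta_s+\mathbb E'R$, and the map $(x,w)\mapsto\Phi(x/w)$ is $C'$-Lipschitz on $\mathbb R\times[\varsigma/2,\infty)$. By Proposition 7(b),
$$
\Big|\mathbb P(\sqrt N\mathcal E_t^N\le z)-\mathbb E\,\Phi\Big(\frac{z-\sqrt N\sum_{s<t}\Delta_s}{\varsigma}\Big)\Big|\le\frac{C'}{\sqrt N}.\tag{A.9}
$$

*Step 3: the earlier generations.* For $-1\le s<t$, let
$$
F_s(x)=\Phi\Big((z-x)\Big/\Big(\sum_{r=s+1}^t\sigma_{r,t}^2\Big)^{1/2}\Big).
$$
By Step 1, the first three derivatives of $F_s$ are bounded by $C'$. For $s\ge0$, the function $F_{s-1}$ is the convolution of $F_s$ with the centred normal law of variance $\sigma_{s,t}^2$. Lindeberg's replacement of the $N$ summands of $\Delta_s$ gives
$$
\sup_x\big|\mathbb E[F_s(x+\sqrt N\Delta_s)\mid\mathcal F_{s-1}]-F_{s-1}(x)\big|\le C'\Big\{|V_s-\sigma_{s,t}^2|+\frac{\mathbb E[|Z_s^1|^3\mid\mathcal F_{s-1}]}{\sqrt N}\Big\}.
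$$
The right side has mean at most $C'\alpha^{t-s}/\sqrt N$. Summing over $s$ shows that the expectation in (A.9) is within $C'/\sqrt N$ of $F_{-1}(0)=\Phi(z/\sigma_t)$. ∎

*Proof of Lemma 6.* Let $B_{r,s}=B_{r-1}\cdots B_s$, with $B_{s,s}$ the identity. If $\nu$ has sum zero and $r>s$, then
$$
|\nu B_{r,s}|_2\le\kappa N^{-1/2}|\nu B_{r,s+1}|_1\le\kappa N^{-1/2}\varrho^{r-s-1}|\nu|_1.
$$
We have the decomposition
$$
\nu_s=\nu_tB_{t,s}+\sum_{r=s}^{t-1}\sum_{i,j}\frac{\nu_{r+1}(i)}M\big\{\delta_{J_{r+1}^{i,j}}-B_r(i,\cdot)\big\}B_{r,s},
$$
whose terms are orthogonal under $\mathbb P_{\mathcal G}$. Each vector in braces has sum zero, $\ell^1$ norm at most $2$, and mean squared $\ell^2$ norm at most $1$. So $x_s=\mathbb E_{\mathcal G}|\nu_s|_2^2$ satisfies, for $s<t$,
$$
x_s\le C\varrho^{t-s}x_t+\tfrac12x_{s+1}+\frac CN\sum_{r=s+1}^{t-1}\varrho^{r-s}x_{r+1}.
$$
Fix $\gamma\in(\max\{\varrho,\frac12\},1)$ and put $x^*=\max_{s\le t}\gamma^{s-t}x_s$. Then
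$$
x^*\le Cx_t+\{1/(2\gamma)+C/N\}x^*.
$$
This proves the first claim when $N$ exceeds a constant.

For the remaining $N$, at each step all the indices equal $1$ with probability at least $(\kappa N)^{-MN}\ge c$, and this makes $\nu_s$ vanish. Since always $|\nu_s|_2\le|\nu_t|_1\le\sqrt N|\nu_t|_2$, the claim follows after increasing $\gamma$.

Now take $\nu_t=\delta_i-\delta_k$, so that $|\nu_s|_2\le2$. By Hoeffding's inequality,
$$
\|\nu_{s+1}d_s\|_p\le C\sqrt p\,\big\||\nu_{s+1}|_2\big\|_p\le C_p\gamma^{(t-s)/p}.
$$
Sum this in (A.6) and use $\operatorname{osc}\tilde\tau_t+\operatorname{osc}T_t\le C$. ∎

*Proof of Proposition 7.* Put $\zeta_s^N\varphi=N^{-1}\sum_iu_s^i\varphi(\xi_s^i)$. By (A.3) and (A.7),
$$
\mathbb E[\varphi(\xi_{s+1}^1)\mid\mathcal F_s]=\frac{\pi_s^N\mathbf L_s\varphi}{G_s},\qquad \mathbb E[w_{s+1}^1\varphi(\xi_{s+1}^1)\mid\mathcal F_s]=\frac{\zeta_s^N\mathbf L_s\varphi+\pi_s^N\mathbf K_s\varphi}{G_s}.\tag{A.10}
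$$
Let $\Xi_s=\zeta_s^Na_s+\pi_s^Nb_s$. Then
$$
\bar Z_s=\Xi_s+\bar w_s\pi_s^Na_s,\qquad \mathbb E[Z_{s+1}^1\mid\mathcal F_s]=\Xi_s/G_s,\qquad \mathbb EZ_0^1=0.
$$
Hence
$$
\Xi_t=\sum_{s=0}^t\Delta_s+\sum_{s=0}^{t-1}\Xi_s(G_s^{-1}-1)-\sum_{s=0}^t\bar w_s\,\pi_s^Na_s.\tag{A.11}
$$

(a) Let $\|\varphi\|_\infty\le1$ and $r\le t$. The identity (A.11) and the bounds (A.2), (A.8) remain valid, with $r$ in place of $t$, if (3.1) is started from $a_r=\varphi-\pi_r\varphi$ and $b_r=0$. In that case $\Xi_r=\zeta_r^N\varphi$.

Bound the first sum in (A.11) by (A.4). For the other two, use Hölder's inequality, (A.5), and the crude bounds $\|\Xi_s\|_{2p}\le C\alpha^{r-s}U_{2p}$ and $\|\bar w_s\|_{2p}\le CU_{2p}$. This gives
$$
\|\zeta_r^N\varphi\|_p\le CU_{2p}\sqrt{p/N}.\tag{A.12}
$$
Part (a) follows from (A.10), (A.12), (A.5) and $\pi_s\mathbf K_s=0$. Together with (A.4), it also gives
$$
\|\bar w_s\|_p\le CU_{2p}\sqrt{p/N}.\tag{A.13}
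$$

(b) Return to the original $a_s,b_s$. Expanding the empirical covariance gives
$$
\mathcal E_t^N=\Xi_t-(\pi_t^NT_t^\circ)(\pi_t^Na_t).
$$
By (A.5) and (A.12), $\|\Xi_s\|_{2p}\le C\alpha^{t-s}U_{4p}\sqrt{p/N}$. Insert this bound, (A.5) and (A.13) in (A.11), and apply Hölder's inequality.

(c) For $p>N$ the claim follows from (A.8) and (A.2), so let $p\le N$. Write $X\simeq X'$ when $\|X-X'\|_p\le CU_{4p}^2\sqrt{p/N}\|\varphi\|_\infty$. Put $\omega_s^N\varphi=N^{-1}\sum_i(u_s^i)^2\varphi(\xi_s^i)$.

Given $\mathcal F_s$ and $\xi_{s+1}^1=x'$, the variable $w_{s+1}^1$ is an average of $M$ i.i.d. terms with mean
$$
m(x')=\frac{\zeta_s^N\ell_s(\cdot,x')+\pi_s^N(\ell_sD_s)(\cdot,x')}{\pi_s^N\ell_s(\cdot,x')}.
$$
Its second moment is $1/M$ times that of one term, plus $(1-1/M)m(x')^2$. Since $\pi_s(\ell_sD_s)(\cdot,x')=0$, we have $\|m(x')\|_{2p}\le CU_{4p}\sqrt{p/N}$ for each $x'$. The conditional law of $\xi_{s+1}^1$ is at most $\kappa^2\pi_{s+1}$, so by Minkowski's integral inequality the contribution of $m^2$ is $\simeq0$. Using (A.3), and then (A.5) and (A.12), we obtain
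$$
\begin{aligned}
\mathbb E[(w_{s+1}^1)^2\varphi(\xi_{s+1}^1)\mid\mathcal F_s]&\simeq\frac{\omega_s^N\mathbf L_s\varphi+2\zeta_s^N\mathbf K_s\varphi+\pi_s^N\mathbf L_s(D_s^2\varphi)}{MG_s}\\
&\simeq\frac{\omega_s^N\mathbf L_s\varphi+\pi_s\mathbf L_s(D_s^2\varphi)}M.
\end{aligned}
$$
By (A.4) and (A.13), the left side is also $\simeq\omega_{s+1}^N\varphi$. On the other hand, (2.1) gives
$$
M\pi_{s+1}(\Gamma_{s+1}\varphi)=\pi_s(\Gamma_s\mathbf L_s\varphi)+\pi_s\mathbf L_s(D_s^2\varphi).
$$
Thus
$$
\omega_{s+1}^N\varphi-\pi_{s+1}(\Gamma_{s+1}\varphi)\simeq M^{-1}\{\omega_s^N\mathbf L_s\varphi-\pi_s(\Gamma_s\mathbf L_s\varphi)\}.
$$
The difference vanishes at time $0$. Iterating, with $M\ge2$ and $\|\mathbf L_{r,s}\varphi\|_\infty\le\kappa\|\varphi\|_\infty$, we get
$$
\mathbb E[(w_s^1)^2\varphi(\xi_s^1)\mid\mathcal F_{s-1}]\simeq\pi_s(\Gamma_s\varphi).
$$
Now expand $(Z_s^1)^2$. Apply the last display with $\varphi=a_s^2$, and (a) with $\varphi=a_sb_s$ and $\varphi=b_s^2$. Part (a), with $2p$ in place of $p$, bounds the squared conditional mean of $Z_s^1$. This proves (c). ∎

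### A.2 Proofs of Theorems 2 and 3

In this subsection $N$ is larger than a suitable constant, and $n=\lceil\log^2N\rceil$. The next two propositions control the influence of the distant past. They are proved after the theorems.

**Proposition 8.** For all $t$ and all $x\ge\log^2N$,
$$
\mathbb P_{\mathcal G}\big(\operatorname{osc}\tau_t>Cx/\log N\big)\le e^{-x}.
$$

**Proposition 9.** For $t\ge3n$, $\log^2N\le x\le N^{3/5}$ and every fixed $y\in[0,1]^N$,
$$
\mathbb P_{\mathcal G}\Big(|\beta A_{t-1}\cdots A_{t-3n}\,y|>\frac{Cx}{NM^{\log^*N}}\Big)\le e^{-x}.
$$

**Truncation.** Let $t'=\max\{t-3n,0\}$. Replace $\tilde h_s$ by $0$ for $s<t'$, keeping the same particles and indices, and mark the resulting quantities with $\flat$. Assumption 1 still holds. If $t'=0$, nothing changes. Otherwise,
$$
\mathcal E_t^N-\mathcal E^\flat=\beta A_{t-1}\cdots A_{t'}\tau_{t'}-(\eta_t-\eta_t^\flat)f_t.
$$
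The last term is at most $C\varrho^{3n}$ in absolute value, because $T_t-T_t^\flat=\overleftarrow{\mathbf Q}_{t-1}\cdots\overleftarrow{\mathbf Q}_{t'}T_{t'}$.

Under $\mathbb P_{\mathcal G}$, the vector $\tau_{t'}$ is independent of $\beta A_{t-1}\cdots A_{t'}$, which has sum zero. Apply Proposition 8 to $\tau_{t'}$, and Proposition 9 to $\tau_{t'}$ shifted and rescaled into $[0,1]^N$. This gives
$$
\mathbb P\Big(|\mathcal E_t^N-\mathcal E^\flat|>\frac{Cx^2}{N\Lambda_N}\Big)\le2e^{-x},\qquad \log^2N\le x\le N^{3/5}.\tag{A.14}
$$
The same independence, the Cauchy–Schwarz inequality and Lemma 6 give $\|\mathcal E_t^N-\mathcal E^\flat\|_2\le C(\gamma^{3n/2}+\varrho^{3n})$. Applying Theorem 1(i) to both errors, we obtain
$$
|\sigma_t^2-(\sigma_t^\flat)^2|\le C/\sqrt N.\tag{A.15}
$$

Up to time $t$, the truncated statistics are bounded by $3nH$. Hence $|Z_s^{i,\flat}|\le Cn\alpha^{t-s}$, and $U_p^\flat\le Cn$ for every $p$. By Proposition 7, for all $p\ge2$,
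$$
\|R^\flat\|_p\le Cnp/N,\qquad \|V_s^\flat-(\sigma_{s,t}^\flat)^2\|_p\le C\alpha^{2(t-s)}n^2\sqrt{p/N}.\tag{A.16}
$$

*Proof of Theorem 2.* Since $\sigma_t\le C$, it suffices to consider a subsequence of $N$ and times $t=t_N$ with $\sigma_t\to\sigma\ge0$, and to show that $\sigma_t^2(N,z)\to\sigma^2$. Here $z=z_N$, and $z\le N^{1/5}$ eventually. Put
$$
S=\sqrt N\sum_s\Delta_s^\flat,\qquad V=\sum_sV_s^\flat.
$$

Fix $K>0$ and let $x=\max\{Kz^2,\log^2N\}$. By (A.14), and by (A.16) with $p=x$ and Markov's inequality, with probability at least $1-3e^{-Kz^2}$ we have
$$
|\sqrt N\mathcal E_t^N-S|\le C\Big\{\frac{x^2}{(z_N^*)^3}+\frac{nx}{\sqrt N}\Big\}=o(z).
$$
So $\sqrt N\mathcal E_t^N/z$ and $S/z$ are exponentially equivalent at speed $z^2$.

For fixed $\lambda\in\mathbb R$, Taylor's formula gives
$$
\log\mathbb E[e^{\lambda z\sqrt N\Delta_s^\flat}\mid\mathcal F_{s-1}]=\tfrac12\lambda^2z^2V_s^\flat+O\big(\alpha^{t-s}n^3z^3/\sqrt N\big),
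$$
with a deterministic bound on the error. Therefore $X_\lambda=\exp(\lambda zS-\lambda^2z^2V/2)$ has mean $e^{o(z^2)}$.

By (A.16), $V-(\sigma_t^\flat)^2$ has sub-Gaussian norm at most $Cn^2/\sqrt N$. With (A.15), this gives $\mathbb E\exp(Kz^2|V-\sigma^2|)=e^{o(z^2)}$ for every $K>0$. For $r>1$, apply Hölder's inequality to the identities
$$
e^{\lambda zS}=X_{r\lambda}^{1/r}\,e^{r\lambda^2z^2V/2},\qquad X_{\lambda/r}=(e^{\lambda zS})^{1/r}\,e^{-\lambda^2z^2V/(2r^2)}.
$$
It follows that all limit points of $z^{-2}\log\mathbb Ee^{\lambda zS}$ lie between $\lambda^2\sigma^2/(2r)$ and $r\lambda^2\sigma^2/2$. Letting $r\downarrow1$ shows that the limit is $\lambda^2\sigma^2/2$.

This limit is finite and differentiable in $\lambda$. By the Gärtner–Ellis theorem, $S/z$ satisfies the large deviation principle at speed $z^2$, with the Legendre transform of $\lambda^2\sigma^2/2$ as rate function. Exponential equivalence transfers the principle to $\sqrt N\mathcal E_t^N/z$; see [8, Theorems 2.3.6 and 4.2.13]. Hence
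$$
z^{-2}\log\mathbb P(\sqrt N|\mathcal E_t^N|\ge z)\to-1/(2\sigma^2),
$$
where the limit is $-\infty$ if $\sigma=0$. ∎

*Proof of Theorem 3.* Let $2\le p\le N^{3/5}$. By (A.2) and (A.16), $\|V_s^\flat\|_p\le C\alpha^{2(t-s)}$. Bernstein's inequality, applied given $\mathcal F_{s-1}$, yields
$$
\|\Delta_s^\flat\|_p\le C\big\{\sqrt{p/N}\,\|V_s^\flat\|_{p/2}^{1/2}+n\alpha^{t-s}p/N\big\}\le C\alpha^{t-s}\sqrt{p/N}.
$$
With (A.16), this gives $\|\mathcal E^\flat\|_p\le C\sqrt{p/N}$. Use Markov's inequality with $p=x$, and (A.14) at level $\max\{x,\log^2N\}$. For $2\le x\le N^{3/5}$ we obtain
$$
\mathbb P\Big(|\mathcal E_t^N|>C\Big\{\sqrt{\frac xN}+\frac{x^2}{N\Lambda_N}\Big\}\Big)\le3e^{-x}.
$$
Take $x=c\,r_N(\varepsilon)$, with $c$ so small that the threshold is below $\varepsilon$. Then $x\le N^{3/5}$, because $\varepsilon\le1$. If $x<2$, or if $N$ is bounded by a constant, the theorem holds after increasing $C$. ∎

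*Proof of Proposition 8.* Let $\lambda=\frac12\log N$ and $\psi(u)=u\log(1+u)$. For $u,a,b\ge0$,
$$
\psi(u)-M\psi(u/M)\ge u\log\frac{1+u}{1+u/2}\ge\tfrac14\min\{u,u^2\},
$$
$$
0\le\Upsilon(a,b):=\psi(a+b)-\psi(a)-\psi(b)\le\frac{ab}{1+a}+\frac{ab}{1+b}\le\min\{2ab,a+b\}.
$$
For a probability vector $\nu$, put
$$
\Psi(\nu)=\sum_k\psi(\lambda\nu(k)),\qquad \Theta(\nu)=\tfrac14\sum_k\min\{\lambda\nu(k),\lambda^2\nu(k)^2\}.
$$

Take $\nu_t=\delta_i$. Let $\mathbb E_s$ denote expectation given $\mathcal G$ and $\{J_r^{k,j}:r>s+1\}$, which determine $\nu_{s+1}$. Build $\lambda\nu_s$ by placing the $MN$ masses $\lambda\nu_{s+1}(k)/M$, one at a time, at the sites $J_{s+1}^{k,j}$.

When a mass $a$ lands on a site that already holds mass $b$, the sum of $\psi$ over the sites grows by $\psi(a)+\Upsilon(a,b)$. Since $a+b\le\lambda$, we have $e^{\Upsilon(a,b)}\le1+2abe^\lambda$. Given the earlier placements, $b$ has mean at most $\kappa\lambda/N$. The masses add up to $\lambda$, and $2\kappa\lambda^2e^\lambda/N\le1$. Hence
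$$
\mathbb E_se^{\Psi(\nu_s)}\le\exp\{\Psi(\nu_{s+1})-\Theta(\nu_{s+1})+1\}.
$$

The $d_s(k)$ are independent, centred and bounded, so $\log\mathbb E_se^{ud_s(k)}\le C\min\{|u|,u^2\}$. For a small constant $c$, therefore,
$$
\mathbb E_se^{\pm2c\lambda\nu_{s+1}d_s}\le e^{\Theta(\nu_{s+1})}.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E_s\exp\{\tfrac12\Psi(\nu_s)\pm c\lambda\nu_{s+1}d_s\}\le\exp\{\tfrac12\Psi(\nu_{s+1})+\tfrac12\}.
$$
Choose a constant $C_1$ with $\gamma^{C_1/2}\le e^{-2}$, and let $m=\min\{t,\lceil C_1x\rceil\}$. Iterating the last inequality gives
$$
\mathbb E_{\mathcal G}\exp\Big\{\pm c\lambda\sum_{s=t-m}^{t-1}\nu_{s+1}d_s\Big\}\le e^{\{\psi(\lambda)+m\}/2}\le e^{Cx}.
$$
So, for each $i$, this sum is at most $Cx/\log N$ in absolute value, except with probability $2e^{-2x}$.

For the older terms of (A.6), take $\nu_t=\delta_i-\delta_k$. By Lemma 6,
$$
\mathbb E_{\mathcal G}\Big|\sum_{s<t-m}\nu_{s+1}d_s\Big|\le Ce^{-2x},
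$$
so this sum exceeds $1$ in absolute value with probability at most $Ce^{-2x}$. Now take a union bound over $i$ and $k$, and use $\operatorname{osc}\tilde\tau_t\le C$ and $CN^2e^{-2x}\le e^{-x}$. ∎

*Proof of Proposition 9.* We work under $\mathbb P_{\mathcal G}$ and relabel time so that $t=3n$. The notation introduced here is local to this proof. Put $y_0=y$ and, for $r\ge1$,
$$
y_r=A_{r-1}y_{r-1},\qquad \hat y_r=B_{r-1}y_{r-1},\qquad e_r=y_r-\hat y_r,\qquad o_r=\operatorname{osc}\hat y_r.
$$
Given the past, the coordinates of $e_r$ are independent, centred and bounded by $1$.

Define weights by $m_{3n}=(1,\dots,1)$ and $m_r=m_{r+1}B_r$. Their entries lie in $[\kappa^{-1},\kappa]$ and sum to $N$. Let
$$
E_r^2=\sum_im_r(i)e_r(i)^2,
$$
and let $v_r^2$ be the conditional mean of $E_r^2$ given the past. A variance is at most the second moment about any point, so
$$
v_{r+1}^2\le M^{-1}\sum_km_r(k)\{y_r(k)-\hat y_r(1)\}^2.
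$$
Together with $\hat y_{r+1}=B_r\hat y_r+B_re_r$, this gives
$$
v_{r+1}\le2^{-1/2}(E_r+\sqrt N\,o_r),\qquad o_{r+1}\le\varrho\,o_r+2|B_re_r|_\infty.\tag{A.17}
$$

We use two facts about independent variables $X_i$. Each fails with probability at most $4e^{-2x}$.

(I) If the $X_i$ are centred and $s^2=\sum\mathbb EX_i^2$, then $|\sum X_i|\le2s+2\sqrt x\,(|X|_2+2s)$.

(II) If $0\le X_i\le1$ and $\lambda>0$, then $\sum X_i\le\{(e^\lambda-1)\sum\mathbb EX_i+2x\}/\lambda$.

Fact (II) is Chernoff's bound. For (I), let $X'$ be an independent copy of $X$. By symmetry and Hoeffding's inequality, $|\sum(X_i-X_i')|\le2\sqrt x\,|X-X'|_2$ except with probability $2e^{-2x}$. Independently of $X$, the bounds $|\sum X_i'|\le2s$ and $|X'|_2\le2s$ hold together with probability at least $1/2$. This proves (I).

Below we apply these facts, conditionally on the past, to a list of at most $CnN$ sums that is specified in advance. We work on the event that none of them fails. Its probability is at least $1-CnNe^{-2x}\ge1-e^{-x}$. First, (I) gives, for $1\le r\le3n$,
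$$
|B_re_r|_\infty+|\beta e_r|\le C\sqrt x\,(E_r+v_r)/N.\tag{A.18}
$$

*Step 1: contraction.* This step will be used for two deterministic values of $a\ge1/\log N$. Suppose that for some $r_0\ge1$,
$$
\sum_ie_r(i)^2\,\mathbf 1\{|e_r(i)|>a\}\le Ca^2x\qquad(r_0\le r\le3n).\tag{A.19}
$$
We claim that then
$$
|e_r|_2^2\le Ca^2x,\qquad o_r+|B_re_r|_\infty+|\beta e_r|\le Cax/N\qquad(r_0+n-1\le r\le3n).\tag{A.20}
$$

Apply (II) with $\lambda=1/3$ to the variables $m_r(i)e_r(i)^2\mathbf 1\{|e_r(i)|\le a\}/(\kappa a^2)$. With (A.19), this gives $E_r\le1.1\,v_r+Ca\sqrt x$. Put $p_r=No_r/\sqrt x$. By (A.17), (A.18) and $x\le N^{3/5}$, there is a constant $C_2$ such that
$$
v_{r+1}\le0.8\,v_r+N^{-1/5}p_r+Ca\sqrt x,\qquad p_{r+1}\le\varrho\,p_r+C_2v_r+Ca\sqrt x.
$$
For large $N$, the quantity $F_r=v_r+p_r/(10C_2)$ therefore satisfies
$$
F_{r+1}\le(1-c)F_r+Ca\sqrt x.
$$
Since $F_{r_0}\le CN$ and $n\ge\log^2N$, we have $F_r\le Ca\sqrt x$ for $r\ge r_0+n-1$. This proves (A.20).

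*Step 2: a first bound.* Condition (A.19) is trivial for $a=1$ and $r_0=1$. Put $\epsilon=1/\log N$ and $\mathcal S_r=\{k:|e_r(k)|>\epsilon\}$. By (A.20), for $n\le r<3n$ we have $\#\mathcal S_r\le Cx\log^2N$ and
$$
|e_{r+1}(i)|\le\frac1M\sum_j|e_r(J_{r+1}^{i,j})|+o_r+|B_re_r|_\infty\le\frac1M\sum_j|e_r(J_{r+1}^{i,j})|+\epsilon.\tag{A.21}
$$
Call row $i$ of $A_r$ *double* if at least two of its $M$ draws fall in $\mathcal S_r$. The conditional mean of the number of double rows is at most
$$
NM^2(\kappa\,\#\mathcal S_r/N)^2\le xN^{-1/3}.
$$
By (II) with $\lambda=\frac13\log N$, there are at most $9x/\log N$ double rows.

*Step 3: level sets.* Let $N_0=N$ and $N_{j+1}=\log N_j$. Let $j_*$ be the least $j$ with $N_j<(15M\kappa)^2$. Then $N_{j_*}>1$ and
$$
\log^*N-C\le j_*\le\log^*N\le n.
$$
For $0\le j\le j_*$, put
$$
\vartheta_j=M^{-j}+4\epsilon,\qquad \mathcal H_{r,j}=\{k:|e_r(k)|>\vartheta_j\}.
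$$
Since $M^{\log^*N}\le\log N$ for large $N$, we have $\vartheta_j\le5M^{-j}$. We show by induction on $j$ that
$$
\#\mathcal H_{r,j}\le15x/N_j\qquad(n+j\le r\le3n).\tag{A.22}
$$

For $j=0$ the set is empty. Suppose that (A.22) holds for some $j<j_*$, and let $n+j\le r<3n$. If row $i$ of $A_r$ is not double and has no draw in $\mathcal H_{r,j}$, then (A.21) gives
$$
|e_{r+1}(i)|\le\vartheta_j/M+2\epsilon\le\vartheta_{j+1}.
$$
The number of rows with a draw in $\mathcal H_{r,j}$ has conditional mean at most $15M\kappa x/N_j\le x/\sqrt{N_j}$. By (II) with $\lambda=N_{j+1}/2$, this number is at most $6x/N_{j+1}$. Hence
$$
\#\mathcal H_{r+1,j+1}\le9x/N_1+6x/N_{j+1}\le15x/N_{j+1},
$$
which completes the induction.

*Step 4: the final bound.* For $2n\le r\le3n$, (A.22) gives
$$
\sum_ie_r(i)^2\,\mathbf 1\{|e_r(i)|>\vartheta_{j_*}\}\le\sum_{j=1}^{j_*}\vartheta_{j-1}^2\,\#\mathcal H_{r,j}\le CxM^{-2j_*}\sum_{k=0}^{j_*-1}\frac{M^{2k}}{N_{j_*-k}}.
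$$
The last sum is at most $C$, because $N_{j_*-k}$ is at least the $k$-fold iterated exponential of $1$. So (A.19) holds with $a=\vartheta_{j_*}$ and $r_0=2n$.

Since $\beta$ has sum zero and $|\beta|_1\le1$, (A.20) now gives
$$
|\beta y_{3n}|\le o_{3n}+|\beta e_{3n}|\le C\vartheta_{j_*}x/N\le Cx/(NM^{\log^*N}).\qquad∎
$$

### A.3 Proof of Theorem 4

The main step is the following claim. For large $N$ and $N^{1/4}\le x\le N^{3/5}$, there is a time $t$ such that
$$
\mathbb P\Big(|\mathcal E_t^N|\ge\frac{c'x^2}{N\Lambda_N}\Big)\ge e^{-C'x}.\tag{A.23}
$$
We take
$$
m=\lceil x/\log N\rceil,\qquad K=\lceil x\rceil,\qquad j^*=\log^*N,\qquad t=m+1+j^*.
$$

*Step 1: two isolated lines of descent.* Under $\phi_m$, the decomposition
$$
h_m-\pi_mT_m=T_m^\circ(X_m)+\sum_{s<m}D_s(X_s,X_{s+1})
$$
has orthogonal terms. With $\iota_s=\pi_{s+1}\overleftarrow{\mathbf Q}_s(D_s^2)$, Assumption 2 gives, for every $m\ge t_0$,
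$$
\sum_{s<m}\iota_s\ge c_0m-C.\tag{A.24}
$$

Choose $c$ with $c|D_s|\le1/2$ for all $s$. Let $\phi^\pm$ be obtained from $\phi_m$ by replacing each $\overleftarrow{\mathbf Q}_s$ with the Markov kernel $(1\pm cD_s)\overleftarrow{\mathbf Q}_s$. Under $\phi^\pm$ the law of $X_{s+1}$ is at least $\pi_{s+1}/(2\kappa)$, so
$$
\pm\phi^\pm D_s\ge c\,\iota_s/(2\kappa).
$$
By (A.24), the mean of $\pm(h_m-\pi_mT_m)$ under $\phi^\pm$ is at least a positive multiple of $m$. Its absolute value is at most $Cm$. Thus, for a small $c'$, the set
$$
\mathsf A^\pm=\{\pm(h_m-\pi_mT_m)\ge c'm\}
$$
has $\phi^\pm$-probability at least $c'$. The density of $\phi^\pm$ with respect to $\pi_0\otimes\dots\otimes\pi_m$ is at most $(2\kappa)^m$. So this product measure gives each of $\mathsf A^\pm$ mass at least $e^{-C'm}$.

By the lower bound following (A.3), the events $\xi_{0:m}^1\in\mathsf A^+$ and $\xi_{0:m}^2\in\mathsf A^-$ hold together with probability at least $e^{-C'm}$. Given $\mathcal G$, with probability at least $(\kappa N)^{-2Mm}$ we have $J_s^{i,j}=i$ for $i\in\{1,2\}$, all $j$ and all $1\le s\le m$. In that case $\tau_m^i=h_m(\xi_{0:m}^i)$ for $i\in\{1,2\}$. Hence the $\mathcal F_m$-measurable event
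$$
\Omega_1=\{\tau_m^1-\tau_m^2\ge c'm\}
$$
has probability at least $e^{-C'x}$.

*Step 2: many positive coefficients.* Given $\mathcal F_{t-1}$, the variance of $f_t(\xi_t^1)$ is at least $c_0/\kappa^2$. By Chebyshev's inequality, with conditional probability at least $1/2$ the empirical variance is at least $c_1=c_0/(2\kappa^2)$. Call this $\mathcal G$-measurable event $\Omega_2$.

The numbers $N\beta(i)$ lie in $[-1,1]$ and sum to zero. On $\Omega_2$ their positive parts therefore have average at least $c_1/2$. It follows that
$$
I=\{i:N\beta(i)\ge c_1/4\}
$$
has at least $c_1N/4$ elements.

*Step 3: one particle acquires a large weight.* Let $P_0=1$ and $P_{j+1}=\exp P_j$, and put $K_j=\lceil K/P_j^2\rceil$. Then $K_0=K$. Also $K_{j^*}=1$, because $P_{j^*}\ge N$.

Work under $\mathbb P_{\mathcal G}$ on $\Omega_2$. We construct sets $I_j$ of $K_j$ labels at time $t-j$, starting from $I_{j^*}=\{1\}$ at time $m+1$. Given $I_{j+1}$, we require that exactly $K_j$ of the $MN$ indices drawn at time $t-j$ fall in $I_{j+1}$, and that all of these are first draws $J_{t-j}^{i,1}$ with $i\in I$. Let $I_j$ be the set of those $i$. The conditional probability of this requirement is at least
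$$
\binom{\#I}{K_j}\Big(\frac{K_{j+1}}{\kappa N}\Big)^{K_j}\Big(1-\frac{\kappa K_{j+1}}N\Big)^{MN}\ge\exp\Big\{-K_j\Big(C'+\log\frac{K_j}{K_{j+1}}\Big)\Big\}.
$$
We have $K_j\le K/P_j^2+1$ and $0\le\log(K_j/K_{j+1})\le2P_j$. So the sum of the exponents over $j<j^*$ is at most, in absolute value,
$$
K\sum_{j\ge0}\frac{C'+2P_j}{P_j^2}+C'j^*+\log K\le C'x.
$$

Let $\Omega_3$ be the event that all the requirements are met. On $\Omega_3$ we have $A_{t-j-1}\mathbf 1_{I_{j+1}}=M^{-1}\mathbf 1_{I_j}$ for each $j<j^*$. With $\nu_t=\beta$, this gives
$$
\nu_{m+1}(1)=M^{-j^*}\beta\mathbf 1_{I_0}\ge\frac{c_1K}{4NM^{j^*}}.
$$

*Step 4: proof of the claim.* Given $\mathcal G$, the events $\Omega_1$ and $\Omega_3$ involve disjoint sets of indices. By Steps 1–3,
$$
\mathbb P(\Omega_1\cap\Omega_2\cap\Omega_3)\ge e^{-C'x}.
$$
This intersection does not involve $J_{m+1}^{1,1},\dots,J_{m+1}^{1,M}$. Fix all the other variables, and compare the outcome in which these $M$ indices all equal $1$ with the outcome in which they all equal $2$. Each has conditional probability at least $(\kappa N)^{-M}$.

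On the intersection, the two values of $\tau_{m+1}^1$ differ by at least $c'm-2H$. The two values of the estimator differ by $\nu_{m+1}(1)$ times this difference, and so by at least a positive multiple of $x^2/(N\Lambda_N)$. In one of the two outcomes the error is at least half as large. This proves (A.23).

*Step 5: proof of the theorem.* We first note that $\sigma_{t_1}>0$ for some $t_1$. Indeed,
$$
\Gamma_t\ge\frac{\pi_{t-1}\Gamma_{t-1}}{\kappa M}\ge\frac{\iota_{t-2}}{\kappa M^2},
$$
so $\sigma_t^2\ge c_0\iota_{t-2}/(\kappa M^2)$ for large $t$. By (A.24), $\iota_s>0$ for infinitely many $s$.

Suppose the theorem is false. Then, along a subsequence, there are $z_N\in[1,\sqrt N]$ such that
$$
\frac{-\log\sup_t\mathbb P(\sqrt N|\mathcal E_t^N|\ge z_N)}{r_N(z_N/\sqrt N)}\to\infty.\tag{A.25}
$$
After passing to a further subsequence, one of three cases holds.

* The sequence $z_N$ is bounded. Then Theorem 1(ii) at time $t_1$ contradicts (A.25).
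* We have $z_N\to\infty$ and $z_N/z_N^*\to0$. Then the denominator is eventually $z_N^2$, and Theorem 2 at time $t_1$ contradicts (A.25).
* The ratio $z_N/z_N^*$ is bounded away from zero. Put $x=(\sqrt Nz_N\Lambda_N/c')^{1/2}$, with $c'$ from (A.23). Then $x\in[N^{1/4},N^{3/5}]$ for large $N$, and $x=O(r_N(z_N/\sqrt N))$. So (A.23) contradicts (A.25).

This proves the lower bound. The remaining assertions follow from $\sigma_t\le C$ and the identity $z^2/r_N(z/\sqrt N)=\max\{1,(z/z_N^*)^{3/2}\}$. ∎

### A.4 Proof of Corollary 5

Put $\varphi_1=g_t/\pi_tg_t$ and $\varphi_2=\partial g_t/\pi_tg_t$. Both functions are bounded by $C$. Also $\pi_t^N\varphi_1\ge1/\kappa$ and $|S_t|\le C$. Hence
$$
|S_t^N-S_t|\le C\big\{|(\pi_t^N-\pi_t)\varphi_1|+|(\pi_t^N-\pi_t)\varphi_2|+|(\eta_t^N-\eta_t)\varphi_1|\big\}.
$$
The first two terms have sub-Gaussian tails at scale $N^{-1/2}$ by (A.5), and Theorem 3 applies to the third. Since $r_N(c\varepsilon)\ge c^2r_N(\varepsilon)$ for $c\le1$, a union bound over $t<T$ completes the proof. ∎
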